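# The Algorithmic Threshold of the Hyper Vertex Cover Problem for Local Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small a hyper vertex cover can be found by local algorithms on random hypergraphs in which every variable lies in $L$ tests and every test contains $K$ variables. In the limit $L/\ln K\to\infty$, uniformly in $K\ge2$, the best density $\rho$ satisfies $L(1-\rho)^{K-1}\sim\kappa(\beta)\ln K$. Here $\beta=1+\ln L/((K-1)\ln K)$, and $\kappa$ is given by a one-dimensional variational formula. For $K\to\infty$ in this limit, the maximum-degree greedy algorithm attains the constant $\kappa(1)\approx3.1$. It therefore reaches the threshold if and only if $\ln L=o(K\ln K)$. When $\ln L$ is of order $K\ln K$, the threshold is reached by an exchange algorithm that passes through configurations which are not covers. The lower bound applies to every rule of bounded radius, including decimation guided by a bounded number of parallel rounds of belief or survey propagation.

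## I. Introduction and motivation

In the hyper vertex cover (HVC) problem, one activates as few as possible of $N$ variables so that each of $M$ tests contains an active variable. Equivalently, one looks for a small hitting set, or for a solution of a monotone $K$-SAT formula with few ones. The inactive variables form an independent set of the hypergraph.

Mézard and Tarzia [1] studied the random regular instances, with variable degree $L$ and test degree $K$, and asked two questions. The first concerns the minimal density of a cover. For large degrees, their cavity computation predicts a glassy phase once $L$ exceeds about $\ln K$. Rigorous results include the threshold for exact covers [2], the one-step replica symmetry breaking formula for $K=2$ and large $L$ [3], and the asymptotic optimum for fixed $K$ [4].

The second question is which densities can actually be reached. In [1] it was examined numerically, by comparing a greedy algorithm with decimation guided by belief propagation (BP) and survey propagation (SP).

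For $K=2$, Gamarnik and Sudan [5] proved that local algorithms miss the optimum at large $L$. Rahman and Virág [6] then found the sharp threshold $1-\rho\sim(\ln L)/L$. On Erdős–Rényi instances, sharp thresholds for low-degree polynomials are known for $K=2$ [7] and for every fixed $K$ [8]. In these results the threshold is the density obtained by growing an independent set in random order [9].

Less is known when $K$ grows. The greedy algorithm has been analysed up to constant factors on Bernoulli hitting set instances [10], and it has also been studied for random maximum coverage [11]. Covers of fixed density $\rho\in(0,1)$ correspond to $L$ exponential in $K$. The problem then resembles random $K$-SAT, for which the overlap gap argument of Bresler and Huang [12] leaves a factor of about $4.9$.

In this paper we answer the second question for local algorithms throughout the region $L\gg\ln K$. The main difficulty lies where $L$ is at least exponential in $K$. A cover then has far more entropy than the small rearrangements that decide the threshold, and both activations and deactivations must be controlled. Their competition produces a transition. Below it the greedy algorithm of [1] is optimal, and above it a better algorithm exists.

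The paper is organized as follows. Section II states the results. Section III analyses the exchange algorithm, and Sec. IV proves that no local algorithm does better. Section V treats the greedy algorithm, and Sec. VI discusses the scope of the results.

## II. Local algorithms: definitions and results

The factor graph $G$ is obtained by matching the $NL$ half-edges of the variables uniformly with the $MK=NL$ half-edges of the tests. A configuration is a set $S$ of active variables. A test *avoids* $S$ if it has no variable in $S$, and $U(S)$ is the number of such uncovered tests.

A test is *private* to $i$ if it contains $i$ and all its other variables are inactive, whatever the state of $i$. We write $p_i(S)$ for the number of tests private to $i$. Activating $i$ lowers $U$ by $p_i$, and deactivating it raises $U$ by $p_i$.

Give each variable an independent uniform seed. A *local algorithm* decides the state of each variable by a common measurable function of the isomorphism type of its seeded neighborhood of fixed radius. It must almost surely output a cover on the infinite $(L,K)$-regular tree. Its density is the probability that the root is active.

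On $G$, the $o(N)$ variables near short cycles are simply activated. The rule and its radius may depend arbitrarily on $K$ and $L$. Let $\rho_{\rm loc}(L,K)$ be the infimum of the densities of local algorithms.

### A. The threshold

Put
$$\lambda=\ln K,\qquad B=\ln K+\frac{\ln L}{K-1},\qquad \beta=\frac B\lambda ,$$
and let $I(\sigma,\ell)=\sigma\ln(\sigma/\ell)-\sigma+\ell$ be the Poisson rate function. For $\ell>0$, define $\sigma(\ell)$ and $r_\beta(\ell)$ by
$$I(\sigma(\ell),\ell)=1,\qquad I(\sigma(\ell),r_\beta(\ell))=\beta,\qquad \ell<\sigma(\ell)<r_\beta(\ell).$$
Finally, set
$$\Gamma(\ell)=\int_0^\ell\frac{dv}{\sigma(v)},\qquad \kappa(\beta)=\sup_{\ell>0}\;r_\beta(\ell)\,e^{-\Gamma(\ell)}. \tag{1}$$

**Theorem 1.** *Along any sequence of degrees with $K\ge2$ and $L/\ln K\to\infty$,*
$$L\,(1-\rho_{\rm loc})^{K-1}=(1+o(1))\,\kappa(\beta)\ln K .$$

The greedy algorithm repeatedly activates a variable lying in the largest number of uncovered tests, with ties broken at random. Let $\rho_{\rm gr}$ be its limiting density as $N\to\infty$.

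**Theorem 2.** *If $K\to\infty$ and $L/\ln K\to\infty$, then*
$$L(1-\rho_{\rm gr})^{K-1}=(1+o(1))\,\kappa(1)\ln K .$$
*Along such a sequence, the greedy algorithm attains the threshold of Theorem 1 if and only if $\ln L=o(K\ln K)$.*

For example, at fixed $\rho\in(0,1)$ and large $K$, local algorithms stop at $L(1-\rho)^{K-1}\approx3.1\ln K$. The first moment bound on the existence of covers allows this quantity to be of order $K$. At $K=2$, Theorem 1 recovers the result of [6].

Formula (1) has the following heuristic meaning. Write $\alpha=1-\rho$ and $n=\alpha N/K$, and suppose that $\ell n\lambda$ tests are uncovered. An inactive variable then has about $\ell\lambda$ private tests, and an active one about $r\lambda=L\alpha^{K-1}$.

A useful move must flip of order $n$ variables. Activations can thus exploit fluctuations of probability $n/(\alpha N)=K^{-1}$, and deactivations at best fluctuations of probability $n/N\approx K^{-\beta}$. Exchanges are profitable as long as $r<r_\beta(\ell)$. Covering the remaining tests then costs $\Gamma(\ell)n$ activations, which multiplies $r$ by $e^{-\Gamma(\ell)}$.

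We always take $N\to\infty$ first, and $o(N)$ refers to that limit. Other asymptotic notation refers to the sequence of degrees, along which $B\to\infty$. We pass to subsequences freely.

### B. The function $\kappa$

**Lemma 3.** *(a) One has*
$$\kappa(1)=\lim_{\ell\to\infty}\ell e^{-\Gamma(\ell)}=\exp\Big(-1-\int_0^1\ln(w-1-\ln w)\,dw\Big).$$
*(b) $\kappa(\beta)>\kappa(1)$ for every $\beta>1$.*

*(c) $\kappa$ is finite, continuous and nondecreasing. Moreover $\kappa(\beta)\ge\beta$, and $\kappa(\beta)/\beta$ decreases to $1$ as $\beta\to\infty$.*

*Proof.* With $w=\ell/\sigma(\ell)\in(0,1)$ we have $\sigma=1/(w-1-\ln w)$. Integration by parts gives
$$\Gamma=w+w\ln\sigma+\int_0^w\ln(x-1-\ln x)\,dx .$$
Letting $w\to1$ proves the second equality in (a). Call the common value $\kappa_0$.

For large $\ell$,
$$\sigma=\ell+\sqrt{2\ell}+O(1),\qquad r_\beta=\ell+(1+\sqrt\beta)\sqrt{2\ell}+O(1).$$
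Also
$$\psi:=\ln\frac{\kappa_0e^{\Gamma(\ell)}}{\ell}=\int_\ell^\infty\Big(\frac1v-\frac1{\sigma(v)}\Big)dv=2\sqrt{2/\ell}+O(1/\ell).$$
Hence
$$r_\beta e^{-\Gamma}=\kappa_0\big(1+(\sqrt\beta-1)\sqrt{2/\ell}+O(1/\ell)\big).$$
This gives $\kappa(1)\ge\kappa_0$, and $\kappa(\beta)>\kappa_0$ for $\beta>1$.

To show $\kappa(1)\le\kappa_0$, put $\theta=-\ln w$ and $J(\theta)=\ln\int_0^1e^{\theta x}dx$. The function $J$ is convex, with $0<J'<1$. From $1/\ell=(\theta-1)e^\theta+1$ and $d\psi=(w-1)\,d\ln\ell$ we obtain
$$\frac{d\psi}{d\theta}=\frac1{J'(\theta)},\qquad \psi(0)=0 .$$
Thus $\psi\ge\theta$, so $\frac{d}{d\theta}J(\psi)\ge1$ and $J(\psi)\ge\theta$.

For $R=\ell e^\psi\ge\sigma$, the last inequality reads $R-\ell\ge\sigma\psi$, that is, $I(\sigma,R)\ge I(\sigma,\ell)=1$. Therefore $r_1(\ell)\le R=\kappa_0e^{\Gamma(\ell)}$. This proves (a) and (b).

For (c), $r_\beta(\ell)$ is positive, increasing and concave in $\beta\ge0$. So $\kappa$ is nondecreasing and $\kappa(\beta)/\beta$ is nonincreasing, which gives continuity wherever $\kappa$ is finite. We have $I(\sigma,r)\ge(\sqrt r-\sqrt\sigma)^2$, and $I(\sigma,r)\le r$ for $r\ge\sigma$. Hence
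$$\beta\le r_\beta(\ell)\le(\sqrt\ell+1+\sqrt\beta)^2 .$$
Since $\ell e^{-\Gamma}\le\kappa_0$, it follows that $\beta\le\kappa(\beta)\le(\sqrt{\kappa_0}+1+\sqrt\beta)^2$. ∎

## III. Cavity analysis of the exchange algorithm

We show here that the threshold is attained. Each variable will be visited only once, and until its visit the branches of the tree around it evolve independently. This device is familiar from the analysis of random greedy independent sets [9, 13].

In the first two subsections we assume $\beta\to\beta_0<\infty$, so that $K\to\infty$.

### A. Addition and removal steps

Fix $r_0>0$ and define $\alpha$ by $L\alpha^{K-1}=r_0\lambda$. Initially each variable is inactive with probability $\alpha$. It also receives a uniform visit time in $\{1,\dots,\lfloor\lambda\rfloor\}$.

Step $t$ has an integer parameter $s\ge1$ and a real parameter $\eta>0$.

- In an *addition* step, each inactive variable with visit time $t$ and exactly $s$ private tests is activated with probability $q$.
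- In a *removal* step, each active variable with visit time $t$ and exactly $s$ private tests is deactivated with probability $q$.

The flips of a step are simultaneous, and $q$ is chosen so that their density is $\eta\alpha/K$. The step is *feasible* if this gives $q\le1$. At its visit, a variable has $\mathrm{Bin}(L,\pi)$ private tests, where $\pi$ depends only on its state and on $t$.

Fix a test $a$. For $i\in a$, the number of private tests other than $a$ at the visit of $i$ depends only on the branch behind $i$. The variables of $a$ therefore have independent, identically distributed *types*. A type records the initial state and one of three behaviors:

- never flip;
- flip at step $t$ exactly if $a$ is then private;
- flip at step $t$ exactly if $a$ is then not private.

The last two correspond to $s-1$ and $s$ other private tests. Their probabilities are
$$m_t=\frac{\eta\alpha}K\,\frac{s}{L\pi},\qquad m_t'=\frac{\eta\alpha}K\,\frac{1-s/L}{1-\pi}.$$

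Let $\chi_t$ be the probability that a variable is inactive after step $t$ when $a$ is held covered by another variable. Then $\chi_0=\alpha$. An addition lowers $\chi$ by $m'_t$, and a removal raises it by $m'_t$.

For $k\in\{K-1,K\}$, let $u_t^{(k)}$ be the probability that $k$ variables of $a$ are all inactive after step $t$, the remaining one (if any) being held inactive. At step $t$ we have $\pi=\chi_{t-1}^{K-1}$ for an active variable and $\pi=u^{(K-1)}_{t-1}$ for an inactive one.

If a removal step uncovers $a$, the variables that it deactivates had been active from the start. The others have therefore evolved independently, and
$$u_t^{(k)}=u_{t-1}^{(k)}+k\,m_t\chi_{t-1}^{k-1}+\sum_{j\ge2}\binom kj (m_t')^j\chi_{t-1}^{k-j}. \tag{2}$$

In the schedule below, the flipping types have total probability at most $\lambda\alpha/K$. Also $Km_t/\alpha=O(1)$ and $u^{(k)}_t\ge\lambda^{-3}\alpha^k$. Under these conditions an addition step gives
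$$u_t^{(k)}=u_{t-1}^{(k)}\,e^{-Km_t/\alpha}\,\big(1+O(K^{-1/3})\big). \tag{3}$$

To see this, reveal the initial states and all flipping types with time less than $t$. If $a$ is uncovered before step $t$, each unrevealed variable covers it at step $t$ independently, with probability $(1+O(\lambda/K))m_t/\alpha$. Outcomes in which $a$ is uncovered and more than $\sqrt K$ flipping types are revealed have probability at most $\alpha^k\sum_{j>\sqrt K}\lambda^j/j!$, which is negligible.

Put $r=L\chi^{K-1}/\lambda$ and $\ell=Lu^{(K-1)}/\lambda$, both initially equal to $r_0$. Consider a fixed finite sequence of steps, each with fixed $\eta$ and with $s=\lceil\sigma\lambda\rceil$ for a fixed $\sigma>0$. By (2) and (3), the limits of $r$ and $\ell$ evolve as follows:
$$\begin{aligned}
\text{addition:}\quad&(r,\ell)\mapsto\big(re^{-\eta},\ \ell e^{-\eta\sigma/\ell}\big),\\
\text{removal:}\quad&(r,\ell)\mapsto\big(re^{\eta},\ \ell+\eta\sigma+r(e^\eta-1-\eta)\big).
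\end{aligned} \tag{4}$$
The same recursions show that $u^{(K)}\sim\alpha u^{(K-1)}$ throughout.

Since $L/\lambda\to\infty$, a $\mathrm{Bin}(L,x\lambda/L)$ variable equals $\lceil\sigma\lambda\rceil$ with probability $K^{-I(\sigma,x)+o(1)}$. So an addition is feasible when $I(\sigma,\ell)<1$. As $\alpha/K=K^{-\beta_0+o(1)}$, a removal is feasible when $\beta_0>1$ and $I(\sigma,r)<\beta_0$.

### B. The schedule

Fix a small $\epsilon>0$. The algorithm has three stages.

*1. Exchange.* Suppose $\beta_0>1$. Choose $\ell_*$ and $r_0$ with
$$\sigma(\ell_*)<r_0<r_{\beta_0}(\ell_*),\qquad r_0e^{-\Gamma(\ell_*)}\ge\kappa(\beta_0)-\epsilon .$$
Pick $\sigma^-<\sigma^+<\sigma(\ell_*)$ with $I(\sigma^-,r_0)<\beta_0$. Alternate a removal with parameter $\sigma^-$ and an addition with parameter $\max(\sigma^+,\ell)$, using the same small $\eta$.

Both steps are feasible while $\ell\ge\ell_*$. By (4), each pair restores $r=r_0$ and lowers $\ell$ by at least $\eta(\sigma^+-\sigma^-)-O(\eta^2)$. After finitely many pairs, $\ell\le\ell_*$.

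If $\beta_0=1$ this stage is omitted. We then take $r_0=\ell_*$ so large that $r_0e^{-\Gamma(\ell_*)}\ge\kappa(1)-\epsilon$.

*2. Descent.* Perform additions with small $\eta$ and with $\sigma$ slightly below $\sigma(\ell)$. Then (4) approximates the equation $d\ell/d\eta=-\sigma(\ell)$. Finitely many steps bring $\ell$ below $\epsilon$, with total $\eta$ at most $\Gamma(\ell_*)+\epsilon$.

*3. Completion.* While $\ell\ge\lambda^{-2}$, perform an addition with $s=\lceil\lambda\sqrt\ell\rceil$ and $\eta=\ell\lambda/s\le\sqrt\ell$. It is feasible because, for small $\epsilon$,
$$\mathbb P\big(\mathrm{Bin}(L,\ell\lambda/L)=s\big)\ge(\sqrt\ell/2)^{2\lambda\sqrt\ell}\,e^{-2\ell\lambda}\ge K^{-1/2}.$$
By (3), each such step multiplies $\ell$ by $e^{-1+o(1)}$. There are thus $O(\ln\lambda)$ steps, with total $\eta$ equal to $O(\sqrt\epsilon)$.

Finally, activate the variable of smallest seed in each test that is still uncovered. This costs a density of at most $(L/K)u^{(K)}=o(\alpha/K)$.

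The output is a cover whose inactive density is at least $\alpha\big(1-(\Gamma(\ell_*)+O(\sqrt\epsilon))/K\big)$. Letting $\epsilon\to0$ gives
$$\liminf\, L(1-\rho_{\rm loc})^{K-1}/\lambda\ge\kappa(\beta_0).$$

### C. The limit $\beta\to\infty$

Here the algorithm of [9] suffices. Start with all variables active and visit them at independent uniform times in $[0,1]$. Deactivate a variable if it has no private test at its visit.

Chains of dependence have decreasing visit times and are almost surely finite. Truncating them, and activating the undecided variables, approximates this procedure by local algorithms.

The cavity probability now obeys $\dot\chi=(1-\chi^{K-1})^{L-1}$ with $\chi(0)=0$. The final inactive density is
$$\int_0^1(1-\chi^{K-1})^L\,dt=\chi(1)-\chi(1)^K/K .$$
Let $L\alpha^{K-1}=(1-\epsilon)B$, so that $\alpha=e^{-(1-o(1))B}$. The time needed to reach $\chi=\alpha$ is at most $\alpha e^{(1-\epsilon+o(1))B}<1$. Hence $L(1-\rho_{\rm loc})^{K-1}\ge(1-\epsilon-o(1))B$. By Lemma 3, $B\sim\kappa(\beta)\lambda$.

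## IV. No local algorithm does better

As in overlap gap arguments [5, 6], we use a successful algorithm to build a family of configurations that a first moment bound excludes. Selecting them one at a time along a path follows [7, 12]. The use of local minima is related to the hardness of stable local optima [14].

Three further ingredients give the sharp constant. The outputs are first relaxed in a potential adapted to (1). The family is divided into short blocks. Before each block is built, the tests relevant to earlier blocks are deleted.

### A. Setting

Fix a small $\epsilon>0$. Suppose that, along a sequence of degrees, some local algorithm has density $\rho=1-\alpha$ with
$$L\alpha^{K-1}\ge r_0\lambda,\qquad r_0=e^{3\epsilon}\kappa(\beta).$$
By activating extra variables at random we may assume equality. Put $n=\alpha N/K$. Since $\alpha\ge L^{-1/(K-1)}$, we have $N/n\le e^B$.

Until Sec. IV F we assume $\beta\le\ln^3B$. Then $\lambda\ge B/\ln^3B$, so $K$ exceeds every fixed power of $B$. Set
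$$\delta=B^{-1/10},\qquad\eta=B^{-1/2},\qquad C=\ln^2B,\qquad T=\lceil B^4\rceil .$$

Let $\mathbb P_0$ and $\mathbb E_0$ refer to a tuple of $K$ independent uniform variables. If $|S|=\rho N-yn$ with $|y|\le B$, then
$$M\,\mathbb P_0(\text{avoids }S)=n\lambda r_0(1+y/K)^K=(1+o(1))\,n\lambda r_0e^y. \tag{5}$$

Fix a graph $G$ with $o(N)$ variables near short cycles. We use *statistic* for a function of the seeds that changes by a bounded amount, independent of $N$, when one seed changes. By the bounded differences inequality, a statistic is within $N^{2/3}$ of its mean except with probability $e^{-\Omega(N^{1/3})}$.

We distinguish two cases, and in each we choose a *center* $S_*$.

- *Narrow case, $2\rho K\le B^2$.* All seeds are free, and $S_*=\emptyset$.
- *Wide case, $2\rho K>B^2$.* Freeze each seed independently with probability $p$. The limiting mean distance between two runs that share the frozen seeds is continuous in $p$. It equals $2\rho Kn$ at $p=0$ and vanishes at $p=1$. Choose $p$ so that it is $B^2n$. Fix the frozen seeds so that the conditional mean size and distance are $\rho N+o(N)$ and $B^2n+o(N)$. Let $S_*$ be an output of size $\rho N+o(N)$ whose mean distance to a new run is $B^2n+o(N)$.

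In both cases, $X(\omega)$ denotes the output as a function of the free seeds $\omega$.

### B. Relaxation

In the next lemma, $U$ and $p_i$ are computed in a graph $G'$ obtained from $G$ by deleting an arbitrary set of tests. Given $\ell>0$, call a variable *unstable* if

- it is active and $p_i<(1+3\delta)\sigma(\ell)\lambda$, or
- it is inactive and $p_i>(1+5\delta)\sigma(\ell)\lambda$.

**Lemma 4.** *A bounded number of local rounds, using additional independent seeds, turn $X$ into a set $S$ with $\mathbb E|S\triangle X|\le Bn$ and the following properties. Define*
$$y=\frac{\rho N-\mathbb E|S|}n,\qquad \ell=\delta+\frac{\mathbb EU(S)}{n\lambda},\qquad r=r_0e^y .$$
*Then $-1\le y\le10\ln B+1$ and*
$$e^{2\epsilon}r_\beta(\ell)\le r\le B^{11}. \tag{6}$$
*Moreover, either (i) $y\ge10\ln B$, or (ii) the expected number of unstable variables is at most $n/(KL)$.*

*Proof.* Start from $S=X$ and repeat the following round until (i) or (ii) holds. Draw each variable with probability $q=\alpha/(K^2L)$. Flip every drawn variable that is unstable for the current $\ell$ and shares no test with another drawn variable.

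Each unstable variable flips with probability between $q/2$ and $q$. In particular, $y$ changes by at most $1$ per round. Consider the potential
$$\Psi=-y+\frac{\Gamma(\ell)}{1+4\delta},$$
which is initially $o(1)$. The effects of the flips on $U$ add up, and $\Gamma$ is concave. Hence in each round
$$\Delta\Psi\le-\Delta y+\frac{\Delta\ell}{(1+4\delta)\sigma(\ell)}\le-\frac{\delta}{2n}\,\mathbb E[\text{number of flips}].$$

Since $\Psi\ge-y\ge-10\ln B-1$, the number of rounds is bounded in terms of $K$ and $L$. For the same reason the expected total number of flips is $O(n\delta^{-1}\ln B)$.

At the end $\Psi\le o(1)$, so $0\le\Gamma(\ell)\le y+o(1)$. By (1),
$$r_\beta(\ell)\le\kappa(\beta)e^{\Gamma(\ell)}\le e^{-3\epsilon+o(1)}r .$$
The bound $r\le B^{11}$ follows from $r_0=O(\beta)$. ∎

Note that (6) implies $r\ge e^{2\epsilon}\max(\ell,\beta)$. From now on, $\omega$ includes the additional seeds.

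### C. Blocks of configurations

We build one block in the narrow case and $K$ blocks in the wide case. A block consists of at most $T+1$ sets $S_0,S_1,\dots$, together with subsets $Z_j\subseteq S_j$. Its *range* is the set of tuples that avoid at least one $Z_j$.

To build a block, let $G'$ consist of the tests of $G$ lying in the range of no earlier block, and apply Lemma 4. Call $\omega$ *typical* if the following statistics are all within $N^{2/3}$ of their means:

- $|X|$, $|S|$, $|S\triangle X|$, $U(S)$, and the number of unstable variables;
- the mean distance from $X(\omega)$ to an independent run;
- the distances from $X(\omega)$ to $S_*$ and to the unrelaxed outputs used in earlier blocks.

Join two independent seed vectors by changing one coordinate at a time. Every point of this path has the product law, so with probability tending to one all its points are typical. We can therefore fix a typical $\omega_0$ such that the path from $\omega_0$ to an independent $\omega'$ is entirely typical with probability at least $1/2$.

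Put $S_0=Z_0=S(\omega_0)$. In case (i) the block ends here. Otherwise set $P_0=\emptyset$ and choose $S_1,\dots,S_T$ in turn.

Given the earlier sets, call $(S\triangle S_0)\setminus P_{j-1}$ the *fresh part* of a set $S$. Walk along an entirely typical path from $\omega_0$. Let $S_j$ be the first value of $S(\omega)$ for which one of two events occurs:

- *fresh step:* its fresh part has at least $\eta n$ elements;
- *far step:* it is at distance at least $Cn$ from each of $S_0,\dots,S_{j-1}$.

If both occur, call the step far. We also count $j=0$ as a far step. Let $F_j$ be the fresh part of $S_j$, and put
$$F_j^+=F_j\setminus S_0,\qquad F_j^-=F_j\cap S_0,\qquad f_j^\pm=|F_j^\pm|/n,\qquad P_j=P_{j-1}\cup F_j .$$
Set $Z_j=S_j\setminus F_j^+$ in a fresh step and $Z_j=S_j$ in a far step.

One seed affects a bounded number of variables. Hence $|F_j|\le\eta n+o(N)$, and $S_j$ is within distance $2Cn$ of some earlier $S_i$. In particular $|P_j|\le Tn$.

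It remains to check that a typical path reaching one of the two events exists. It suffices that $S(\omega')$ satisfies one of them with probability tending to one.

In the wide case, $X(\omega')$ is at distance $B^2n+o(N)$ from all the unrelaxed outputs already chosen. So $S(\omega')$ satisfies the far condition.

In the narrow case, $G'=G$ and $S$ is produced by a local rule. All but $o(N)$ variables therefore belong to $S$ with the same probability. By (5) and (6),
$$M-L\,\mathbb E|S|\le\mathbb EU(S)\le(e^{-2\epsilon}+o(1))M,$$
so $\mathbb E|S|\ge\epsilon n$. The set $S_0\cup P_{j-1}$ contains only a fraction $O(T/K)$ of the variables. Hence $S(\omega')$ has at least $\epsilon n/2>\eta n$ elements outside it.

We shall need two overlap estimates. For any sets $Z,Z'$ with $N-|Z|\le2Kn$,
$$\mathbb P_0(\text{avoids }Z'\mid\text{avoids }Z)\le e^{-|Z'\setminus Z|/(2n)}.$$
The sets $S_j$ of one block have equal sizes up to $o(N)$. In a far step this gives $|Z_i\setminus S_j|\ge Cn/3$ for $i<j$, and so
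$$\mathbb P_0(\text{avoids some }Z_i,\ i<j\mid\text{avoids }S_j)\le Te^{-C/6}=o(1). \tag{7}$$

For $Z,Z'$ in different blocks we have $|Z'\setminus Z|\ge B^2n/3$. Since $K\le e^B$, each block satisfies
$$M\,\mathbb P_0(\text{in its range and in an earlier range})\le K(T+1)^2B^{13}e^{-B^2/6}\,n\le n. \tag{8}$$

### D. The first moment bound

We attach to each step an event $E_j$ and a weight $W_j$ on tuples.

In a far step, $E_j$ is the event that the tuple avoids $S_j$ and meets each of $Z_0,\dots,Z_{j-1}$. We put $\phi_j=\epsilon$, $\gamma_j=0$ and $W_j=\exp(-\phi_j\mathbf 1_{E_j})$.

In a fresh step, $E_j$ is the event that the tuple avoids $S_j$ and meets $F_j^-$. With $\sigma=\sigma(\ell)$, we put
$$\theta=\ln\frac\sigma\ell,\qquad\phi_j=\ln\frac{r_\beta(\ell)}\sigma,\qquad\gamma_j=(1+\delta)f_j^+(e^\theta-1),$$
$$W_j=\exp\Big(\mathbf 1_{\{\text{avoids }Z_j\}}\big(\theta\,\mathbf 1_{\{\text{meets }F_j^+\}}-\gamma_j\big)\Big)\exp(-\phi_j\mathbf 1_{E_j}).$$

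In both cases, let $D_j=(1-e^{-\phi_j})e^{-\gamma_j}\,\mathbb P_0(E_j)$.

**Lemma 5.** *In each block, $\mathbb E_0\prod_jW_j\le1-\sum_jD_j$.*

*Proof.* Let $V=\prod_{i<j}W_i$, and write $W_j=W_j^+e^{-\phi_j\mathbf 1_{E_j}}$. We first show that $\mathbb E_0VW_j^+\le\mathbb E_0V$. In a far step $W_j^+=1$, so consider a fresh step.

Reveal the coordinates of the tuple that lie in $S_0\cup P_{j-1}$. This determines $V$ and whether the tuple avoids $Z_j$. The other coordinates are uniform on a set of size at least $(K-T-2)n\ge Kn/(1+\delta)$. They meet $F_j^+$ with probability at most $(1+\delta)f_j^+$. So the conditional mean of $W_j^+$ is at most $1$.

On $E_j$ the tuple meets every earlier $Z_i$. For a fresh step this holds because $F_j^-\subseteq S_0\setminus P_{j-1}\subseteq Z_i$. Hence $V=1$ and $W_j^+=e^{-\gamma_j}$ on $E_j$. It follows that $\mathbb E_0VW_j\le\mathbb E_0V-D_j$, and induction completes the proof. ∎

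The total weight $W$ of a tuple is $\prod_jW_j$ for the first block whose range contains it, and $1$ if there is no such block. Define the *score* of a step by
$$A_j=\sum_{a\in G'}\ln W_j(a)+MD_j ,$$
where $G'$ is the graph used for its block. The weight of a block is nonnegative and equals $1$ outside its range. Lemma 5 and (8) therefore give
$$\sum_{a\in G}\ln W(a)-M(\mathbb E_0W-1)\ \ge\ \sum_{\rm blocks}\Big(\sum_jA_j-n\Big). \tag{9}$$

We next bound the left side of (9) for all possible families of blocks at once. A family is described by listing the following subsets:

- the center $S_*$, and $S_0\triangle S_*$ for each block, as subsets of all variables;
- for $j\ge1$, the set $F_j^+$ inside the complement of $S_0$, and $F_j^-$ inside $S_0$;
- for $j\ge1$, the set $(S_j\triangle S_i)\cap P_{j-1}$ inside $P_{j-1}$, where $S_i$ is a nearest earlier set.

Charge each listed subset the logarithm of the number of subsets of the same size in its ambient set. Let $H$ be the total charge.

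Round each parameter $\ell\in[\delta,B^{11}]$ to a multiple of $1/N$, which changes the scores by $o(N)$. The sizes, indices, kinds of steps and parameters then take polynomially many values. Thus the sum of $e^{-H}$ over all families is at most polynomial in $N$.

For a fixed family, $W$ depends only on the classes of the coordinates in a partition of the variables into boundedly many classes. In $G$, the classes seen by the $MK$ half-edges of the tests are distributed as independent samples conditioned to have exactly their expected counts. This conditioning has at least inverse polynomial probability. Hence
$$\mathbb E_G\prod_aW(a)\le{\rm poly}(N)\,(\mathbb E_0W)^M\le{\rm poly}(N)\,e^{M(\mathbb E_0W-1)}.$$
By Markov's inequality and a union bound, with high probability every family satisfies
$$\sum_{a\in G}\ln W(a)-M(\mathbb E_0W-1)\le H+n. \tag{10}$$
This event does not involve the algorithm, so we may assume that our fixed graph $G$ belongs to it.

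### E. The scores exceed the charges

*Charges.* The center costs nothing in the narrow case and $O(KBn)$ in the wide case. Each $S_0$ is within $O(B^2n)$ of the center, so it costs $O(B^3n)$. The complement of $S_0$ has at most $2Kn$ elements, and $N\le e^Bn$. A step $j\ge1$ therefore costs at most
$$n\big(f_j^+\lambda+f_j^-B+O(\ln^3B)\big). \tag{11}$$

*Far steps.* At most $U(S_j)\le\ell n\lambda\le e^{-2\epsilon}rn\lambda$ tests of $G'$ lie in $E_j$. By (5) and (7),
$$A_j\ge rn\lambda\big[(1-o(1))(1-e^{-\epsilon})-\epsilon e^{-2\epsilon}\big]\ge\tfrac12\epsilon^2rn\lambda. \tag{12}$$
Since $r\lambda\ge B$, this exceeds the charge (11), which is $O(B^{1/2}n)$, by more than $n$.

*Fresh steps.* At most $2n/(KL)$ variables are unstable in $S_j$. We have $\sigma\le B^{11}$ and $\theta,\phi_j=O(\ln B)$, so these variables affect the estimates below by only $O(n)$.

Let $h$ be the number of tests of $G'$ that avoid $Z_j$ and meet $F_j^+$. These include all the private tests of the variables of $F_j^+$, which are active in $S_j$. So $h\ge\sum_{i\in F_j^+}p_i(S_j)$.

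From $\sigma\le(\sqrt\ell+1)^2$ and $\ell\ge\delta$ we get $e^\theta\le4/\delta$. Hence $\gamma_j=O(\theta\eta/\delta)\le\delta\theta$. The first factor of $W_j$ contributes to the score
$$\begin{aligned}
(\theta-\gamma_j)h-\gamma_jU(S_j)&\ge n\lambda f_j^+\big[(1-\delta)(1+3\delta)\theta\sigma-(1+\delta)(\sigma-\ell)\big]-O(n)\\
&\ge(1+\delta)\,n\lambda f_j^+-O(n),
\end{aligned}$$
where we used $\theta\sigma-\sigma+\ell=I(\sigma,\ell)=1$.

Each test of $G'$ in $E_j$ is private to a variable of $F_j^-$, and these variables are inactive in $S_j$. The second factor therefore contributes at least
$$-(1+5\delta)\,\phi_j\sigma\,n\lambda f_j^--O(n).$$
By (5) and (6),
$$MD_j\ge(1-o(1))\,rn\lambda f_j^-\Big(1-\frac\sigma{r_\beta(\ell)}\Big)\ge(1+5\delta)\,n\lambda f_j^-\big(r_\beta(\ell)-\sigma\big).$$
Now $r_\beta(\ell)-\sigma-\phi_j\sigma=I(\sigma,r_\beta(\ell))=\beta$. Adding the three terms gives
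$$A_j\ge(1+\delta)\,n\,(f_j^+\lambda+f_j^-B)-O(n).$$
As $f_j^++f_j^-\ge\eta$ and $\delta\eta\lambda\ge B^{1/3}$, this also exceeds (11) by more than $n$.

*Conclusion.* In a full block, the scores exceed the charges by at least $Tn-O(B^3n)$. In a block that ends at $S_0$ we have $r\ge B^{10}$, and (12) gives a larger excess.

Each block thus has an excess of at least $B^4n/2$, even after the loss of $n$ in (9). The charge for the center is only $O(Bn)$ per block. So (9) contradicts (10).

### F. The case $\beta>\ln^3B$

Now $\lambda<B/\ln^3B$ and $\alpha=e^{-(1-o(1))B}$, and $K$ may be bounded. Activations carry negligible entropy, so no relaxation is needed.

Use the construction above with $S=X$, with $\eta=\epsilon$, and with all blocks full. Take $P_0$ to be the complement of $S_0$. Then $F_j^+=\emptyset$, $Z_j=S_j$ and $|P_j|\le(K+T)n$.

In the narrow case $K\le B^2$, and we take the set of all variables as the center. It costs nothing and lies within $O(B^2n)$ of $S_0$. The set $P_j$ contains a fraction $O(\alpha T)=o(1)$ of the variables. An independent run therefore has $(1-o(1))Kn>\epsilon n$ inactive variables outside it, so the next step always exists. The wide case and the bounds (7) and (8) are unchanged.

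In every step take $W_j=e^{-\phi_j\mathbf 1_{E_j}}$, with $\phi_j=\ln B$ and $\gamma_j=0$. Lemma 5, (9) and (10) hold as before. Only $o(N)$ tests avoid $S_j$, so $A_j=MD_j-o(N)$.

We have $M\mathbb P_0(\text{avoids }S_j)=n\lambda r_0+o(N)$ and $\lambda r_0\ge e^{3\epsilon}B$. A far step therefore scores at least $Bn$. A fresh step scores at least
$$(1-1/B)\,e^{3\epsilon}Bn\,\big(1-(1-\epsilon/K)^K\big)-o(N)\ge e^{2\epsilon}\epsilon Bn .$$
A step $j\ge1$ of either kind costs at most
$$\epsilon n(B+O(1))+O\big(Cn\ln(K+T)\big)=(\epsilon+o(1))Bn .$$
Each such step again has an excess of more than $n$, and the same contradiction follows.

Together with Sec. III, this proves Theorem 1. ∎

## V. Greedy algorithm

The greedy algorithm can be run in phases $d=L,L-1,\dots,1$. In phase $d$, the variables are visited at fresh independent uniform times, and those lying in at least $d$ uncovered tests are activated. As in Sec. III C, this process is defined on the tree and is a limit of local algorithms (see [15]). We may therefore compute $\rho_{\rm gr}$ on the tree.

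### A. An exact formula

Let $\chi$ be the probability that a variable is still inactive at a given time, when the other variables of one of its tests are held inactive. A test is uncovered with probability $\chi^K$. If one of its variables is held inactive, it is uncovered with probability $u=\chi^{K-1}$.

The *level* $u$ decreases continuously from $1$ to $0$, and we use it as the clock. With the root held inactive, its $L$ tests become covered at independent uniform levels. Let $D(u)\sim\mathrm{Bin}(L,u)$ be the number still uncovered at level $u$.

Let $d(u)$ be the phase at level $u$, and $v(u)$ the inactive density. Each activation covers $d(u)$ tests, so
$$d(u)\,\mathrm dv=\frac LK\,\mathrm d(\chi^K)=Lu\,\mathrm d\chi .$$
With $\ell=Lu/\lambda$ and $w(\ell)=Lu/d(u)$, this integrates to
$$v=\chi+\int_\chi^1(1-w)\,\mathrm d\chi'. \tag{13}$$
At $\chi=0$, a change of variables gives
$$\frac{1-\rho_{\rm gr}}{(\lambda/L)^{1/(K-1)}}=1+\frac1{K-1}\int_0^{L/\lambda}\big(\mathbf 1_{\{\ell\ge1\}}-w(\ell)\big)\,\ell^{1/(K-1)}\,\frac{\mathrm d\ell}\ell. \tag{14}$$

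### B. Proof of Theorem 2

We show that $w(\ell)\to\ell/\sigma(\ell)$, with bounds that allow dominated convergence in (14).

*Upper bound on the phase.* Between levels $u$ and $u'<u$, at least $(L/K)\chi(u)(u-u')$ tests per variable become covered. Each is covered by a variable that is inactive at level $u$ and has $D(u)\ge d(u')$.

Remaining inactive is a decreasing event in the lifetimes of the $L$ tests. Condition one test to survive to level $u$ and apply Harris' inequality to the others. This gives
$$\frac LK\,\chi(u)(u-u')\le Lu\,\chi(u)\,\mathbb P\big(\mathrm{Bin}(L,u)\ge d(u')-1\big).$$
The probability on the right is therefore at least $(1-u'/u)/K$.

Fix $\ell=Lu'/\lambda$ and take $u/u'$ close to $1$. The Chernoff bound gives $\limsup d(u')/\lambda\le\sigma(\ell)$.

For $\ell\ge1$, take instead $u/u'=1+\ell^{-1/2}$. Bernstein's inequality gives $d(u')\le\ell\lambda(1+O(\ell^{-1/3}))$, uniformly in $\ell$. If this choice makes $u>1$, the same bound follows from $d\le L$.

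Inserting this bound in (13) yields $v/\chi\le1+O(\ell^{-1/3})$. The mean number of uncovered tests at an inactive variable is $\ell\lambda\chi/v$, and it cannot exceed $d$. Both this mean and $d$ are therefore $\ell\lambda(1+O(\ell^{-1/3}))$. In particular,
$$|1-w(\ell)|=O(\ell^{-1/3})\qquad(\ell\ge1). \tag{15}$$

*Lower bound on the phase.* Fix a large $\ell_0$. By the last estimates and Markov's inequality, at least half of the variables inactive at that level lie in at least $D_0$ uncovered tests, for an integer $D_0=\ell_0\lambda(1-O(\ell_0^{-1/3}))$.

Every later activation covers a test. So only a fraction $O(\ell_0\lambda/K)$ of these variables is ever activated. On the other hand, a variable with $D(u)>d(u)$ must have been activated before level $u$. Hence, for all $\ell=Lu/\lambda<\ell_0$,
$$\mathbb P\big(\mathrm{Bin}(D_0,\ell/\ell_0)>d(u)\big)=O(\ell_0\lambda/K). \tag{16}$$

For fixed $\ell$, the binomial rate function, in units of $\lambda$, tends to $I(\cdot,\ell)$ as $\ell_0\to\infty$. So (16) gives $\liminf d(u)/\lambda\ge\sigma(\ell)$.

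For $\ell\le1/5$, put $s=d(u)+1$. If $s\le D_0$, the left side of (16) is at least
$$\Big(\frac{\ell\lambda}{2s}\Big)^se^{-2\ell\lambda}\ge\exp\Big(-\frac{2s^2}{\ell\lambda}-2\ell\lambda\Big).$$
This forces $s\ge\lambda\sqrt\ell/2$, which also holds if $s>D_0$. By monotonicity of $d$, we obtain $w(\ell)=O(\sqrt\ell)$ for all $\ell\le1$.

By this bound and (15), the integral in (14) converges to
$$\int_0^\infty\Big(\frac{\mathbf 1_{\{\ell\ge1\}}}\ell-\frac1{\sigma(\ell)}\Big)\mathrm d\ell=\ln\kappa(1).$$
Raising (14) to the power $K-1$ proves the first assertion. The second follows from Lemma 3, since $\kappa(\beta)\to\kappa(1)$ exactly when $\beta\to1$. ∎

## VI. Discussion and Conclusion

For $L\gg\ln K$, the algorithmic phase diagram of the HVC problem for local algorithms has three regions.

| Degrees | Threshold value of $L(1-\rho)^{K-1}$ | An optimal strategy |
|---|---|---|
| $\ln L\ll K\ln K$ | $\kappa(1)\ln K$ | greedy activation |
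| $\ln L\asymp K\ln K$ | $\kappa(\beta)\ln K$, with $\kappa(\beta)>\kappa(1)$ | exchanges, then activations |
| $\ln L\gg K\ln K$ | $(\ln L)/(K-1)$ | deactivation in random order |

The optimality of the greedy rule at fixed density is delicate. Deactivations are then as plentiful as activations, and the two sides of $r_1(\ell)\le\kappa(1)e^{\Gamma(\ell)}$ agree up to $O(1)$ at large $\ell$. This is why exchanges become profitable as soon as $\beta>1$.

The constructions of Sec. III use only the local tree structure. They therefore give covers of the same densities in every $(L,K)$-regular hypergraph of sufficiently large girth.

The lower bound covers message passing and parallel decimation with any number of rounds that does not grow with $N$. It does not cover the procedures tested in [1], which iterate BP or SP to convergence and fix one variable at a time. It is also asymptotic in the degrees, so it is consistent with the advantage of BP and SP over the greedy rule observed there at $L=4$, $K=6$. Whether any polynomial-time algorithm passes $\kappa(\beta)$ remains open.
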